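# Minimum Delay of Empty-Carrier WDM PON Channels in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a WDM Passive Optical Network (PON) with empty-carrier upstream transmission, each of the $W$ wavelength channels serves one direction at a time and loses a time $\tau$ whenever it changes direction. We ask how much delay these switchovers cause under the best possible scheduling. We consider $W\ge2$ channels, independent Poisson upstream and downstream traffic with loads bounded away from zero, bounded packet lengths, and a scheduler that sees both queues and may place any packet on any channel. Let $\{a\}$ be the fractional part of the upstream load and $\varepsilon$ the spare capacity, both measured in channels. We prove that, as $\varepsilon\to0$, the minimum mean backlog exceeds that of the pooled M/G/1 queue by
$$(1+o(1))\,2\tau\left[\frac{\{a\}(1-\{a\})}{\varepsilon}+\kappa\ln\frac1\varepsilon\right],$$
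uniformly in the traffic split, with an explicit constant $\kappa$. For equal loads, the excess is asymptotic to $\tau/(2\varepsilon)$ when $W$ is odd, but equals only $\frac{8\tau}{\pi-2\ln2}\ln(1/\varepsilon)+O(1)$ when $W$ is even. The lower bound covers all non-anticipating policies. A policy that switches only one channel matches it.

## I. Introduction

A colorless Optical Network Unit (ONU) based on a reflective semiconductor optical amplifier has no light source of its own. In the empty carrier approach, it modulates light that the Optical Line Terminal (OLT) supplies for this purpose. A wavelength channel is then half duplex, and each change of direction costs a propagation delay $\tau$.

Aurzada, Scheutzow, Reisslein, Ghazisaidi, and Maier [1] include this approach in their analysis of next-generation PONs. They note that switchovers do not reduce the capacity. They approximate the delay by pooling the $W$ channels into one M/G/1 queue and charging a switchover whenever consecutive packets have opposite directions. They also outline a policy that schedules two switchovers per polling cycle. This leaves open how much of the delay is due to the switching rule and how much is unavoidable.

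In this paper, we determine the unavoidable part in heavy traffic, for the model of two independent Poisson streams sharing $W$ channels that underlies the approximation in [1]. The answer depends on the arithmetic of the loads.

(A) If the upstream load stays away from a whole number of channels, one channel must alternate regularly between the directions. The resulting excess backlog has order $1/\varepsilon$, where $\varepsilon$ is the spare capacity. Its coefficient depends only on $\tau$ and the fractional part of the load.

(B) If the upstream load is within $O(\varepsilon)$ of a whole number of channels, switchovers are needed only to correct random imbalances. The excess backlog then drops to order $\ln(1/\varepsilon)$, and we determine it up to an additive constant.

A single formula covers both cases and the transition between them. Case (B) is the main contribution. It includes equal loads on an even number of channels, as in the isolated PON examples of [1].

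The paper proceeds as follows. Section II discusses earlier work, and Section III gives the model and the result. Section IV describes the switching policy. Section V proves the lower and upper bounds. Section VI evaluates the constants, and Section VII concludes.

## II. Related Work

Our model is a two-queue polling system with $W$ servers. For a single server, the structure of optimal policies was studied in [2], [3]. The pseudo-conservation law of Boxma and Groenendijk [4] shows that exhaustive service of two queues with loads $\rho_1,\rho_2$ adds $2\tau\rho_1\rho_2/(1-\rho_1-\rho_2)+O(1)$ to the M/G/1 workload. Coffman, Puhalskii, and Reiman [5] obtained the corresponding Bessel process limit. Reiman and Wein [6] used the associated separation of time scales to derive switching policies in heavy traffic, and theirs is the work closest to ours. Hu, Dong, and Perry [7] proved asymptotic optimality results for one server with large switchover times.

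Our term of order $1/\varepsilon$ is the single-server expression applied to one shared channel. What needs proof for this term is that it is attainable and that no use of the other channels improves on it. The logarithmic term has no single-server counterpart. It arises where the total backlog and its division between the queues move on the same time scale, so the separation used in [5], [6] is unavailable.

For several servers, Borst and van der Mei [8] give waiting time approximations and point out the lack of exact results. Stability conditions motivated by WDM PONs are studied in [9]. We are not aware of earlier matching bounds on the optimal switchover penalty for a multi-server polling system.

Several of our tools are known. We use work decomposition [4], [10], the drift method [11], and logarithmic safety stocks [12]. Our main test function is modeled on verification arguments for impulse control [13] and on the use of harmonic functions for Brownian motion in a wedge [14]. All estimates are proved directly for the packet model.

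## III. Overview of Model and Result

### A. Network Model

There are $W\ge2$ identical channels. Upstream and downstream packets arrive according to independent Poisson processes with rates $\lambda_u$ and $\lambda_d$. Their transmission times are independent copies of a bounded positive random variable $L$. We choose the time unit so that $L\le1$, and denote
$$a=\lambda_u\mathbb EL,\qquad b=\lambda_d\mathbb EL,\qquad \varepsilon=W-a-b>0,\qquad \beta=\mathbb EL^2/\mathbb EL\le1 .$$

At any time, a channel is set for upstream, set for downstream, or in a switchover. A switchover lasts $\tau>0$ and carries no data. Each packet is sent without interruption on one channel set for its direction. The system starts empty.

A *policy* decides on all transmissions and switchovers. It may randomize, leave channels idle, and use the entire past, including the lengths of waiting packets. It has no knowledge of future arrivals.

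This model isolates the queueing delay. It omits the report-grant latency, which [1] adds separately, and the limited number of transceivers per ONU. Imposing such restrictions only removes policies, so our lower bound remains valid under them. The upper bound is claimed only for the model as stated.

Let $U(t)$ and $D(t)$ be the unfinished upstream and downstream work, and let $V=U+D$. The mean backlog of a policy and its minimum are
$$\bar V=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EV(t)\,dt,\qquad V^*=\inf_{\text{policies}}\bar V .$$
In accordance with Little's law, we call $\bar V/(a+b)$ the mean delay per bit. The benchmark is a single channel of speed $W$ without switchovers, whose mean backlog is
$$V_0=\frac{(a+b)\beta}{2\varepsilon}.$$

### B. Minimum Mean Backlog

For $0<p<1$ and $q=1-p$, let $g$ solve
$$g''(y)=-\frac1{(y-p)^2+pq},\qquad g(0)=g(1)=0. \tag{1}$$
Let $y^*\in(0,1)$ be its maximizer, and put $\kappa(p)=1/g(y^*)$. The Appendix gives closed forms. In particular, $\kappa(p)=\kappa(1-p)$ and $\kappa(1/2)=4/(\pi-2\ln2)$.

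**Theorem 1.** *Fix $W\ge2$, $\tau>0$, the law of $L$, and $a_0\in(0,1/2]$. There is a constant $C$ with the following property. Let $a,b\ge a_0$ and $0<\varepsilon\le a_0/2$, and let $m$ be an element of $\{1,\dots,W-1\}$ nearest to $a$. Then*
$$\left|V^*-V_0-\frac{2\tau\{a\}(1-\{a\})}{\varepsilon}-2\tau\kappa\!\left(\frac mW\right)\ln\frac1\varepsilon\right|\le C\ln^2\!\left(e+\frac{\{a\}(1-\{a\})}{\varepsilon}\right). \tag{2}$$

As $\varepsilon\to0$, we have $\ln^2(e+z)=o(z+\ln(1/\varepsilon))$ uniformly in $z\ge0$. Hence (2) implies the formula in the abstract. If $a=m+O(\varepsilon)$, the error in (2) is bounded. If $a$ stays away from the integers, the error absorbs the logarithmic term.

**Corollary 2.** *For $a=b$ and fixed $W\ge2$, as $\varepsilon\to0$,*
$$V^*-V_0=\begin{cases}\dfrac{8\tau}{\pi-2\ln2}\,\ln\dfrac1\varepsilon+O(1), & W\text{ even},\\[2ex] \dfrac{\tau}{2\varepsilon}+O\!\left(\ln^2\dfrac1\varepsilon\right), & W\text{ odd}.\end{cases}$$

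For even $W$, a static division of the channels is stable. However, each half then has spare capacity $\varepsilon/2$, and the mean backlog is at least $2V_0$.

The logarithm has a simple heuristic explanation. At total backlog $v$, random fluctuations empty one queue after a time of order $v^2$. Each resulting rebalancing wastes $2\tau$, and waste at backlog $v$ enters the mean backlog with weight $v/\varepsilon$. The backlog has density of order $\varepsilon$ up to $1/\varepsilon$. The total cost is therefore of order $\tau\int_1^{1/\varepsilon}dv/v$.

### C. Notation

If $a<m$, we exchange the two directions and replace $m$ by $W-m$. Thus we may assume
$$a=m+\delta,\qquad b=W-m-\delta-\varepsilon,\qquad -\varepsilon\le\delta\le1-a_0 .$$
We put
$$\theta=\max(\delta,0),\qquad \eta=\theta+\varepsilon<1,\qquad \mathcal E=\ln^2(e\eta/\varepsilon),\qquad p=m/W,\qquad\kappa=\kappa(p).$$
Then $|\delta|\le\eta$ and $0\le\delta+\varepsilon\le\eta$. Moreover, $\theta(1-\theta)$ differs from the original $\{a\}(1-\{a\})$ by at most $\varepsilon$.

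Positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $W$, $\tau$, $a_0$, and the law of $L$. A constant $C'$ may also depend on $a$ and $b$.

## IV. Operation

The policy normally assigns $m$ channels to the upstream direction. When one direction is about to run out of work, it lends one channel to the other direction until the backlog is suitably divided.

### A. Assignments and Booked Backlogs

Every channel is *assigned* to a direction. A free channel starts a switchover if it is set against its assignment. Otherwise it takes the oldest waiting packet of its direction, if there is one.

The *commitment* of a channel is the remaining time of its current packet or switchover, plus $\tau$ if it will afterwards be set against its assignment. It is at most $c_0=1+2\tau$. The *booked backlog* of a direction is its waiting work plus the commitments of the channels assigned to it.

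In this section and in Section V-D, the symbols $U,D,V$ denote booked backlogs, and $X=1+V$. A channel is *busy* if its commitment is positive. The definitions give the following facts.

- The total booked backlog exceeds the true backlog by an amount in $[0,Wc_0]$.
- Between reassignments, each booked backlog jumps at arrivals and decreases at a rate equal to the number of its busy channels.
- A direction can have a non-busy channel only if its booked backlog is at most $Wc_0$.
- Reassigning one channel changes $U$ and $D$ by at most $c_0$ each, and changes $V$ by $\pm\tau$.

### B. Lending Policy

We define a safety stock $\sigma$ and a target $u^*$ by
$$\gamma=\frac{a_0}{2W},\qquad \sigma(x)=\frac{\ln x}{\gamma},\qquad u^*(x)=\min\left\{y^*x,\ \frac{3\ln(e+\theta x)}{\gamma\theta}\right\},$$
where $u^*(x)=y^*x$ if $\theta=0$. Let $x_0$ be a sufficiently large constant. The policy alternates between two phases and starts in the first.

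- **Home phase.** Exactly $m$ channels are assigned upstream. The phase ends when $X\ge2x_0$ and $\min(U,D)\le\sigma(X)$. The direction with the smaller backlog, called the *lender*, then has one channel reassigned to the other direction.
- **Loan phase.** The phase ends when $U$ reaches or crosses $u^*(X)$, or when $X$ falls to $x_0$. The channel is then reassigned to the lender.

Thus only one channel is on loan at any time.

The function $u^*$ is concave, nondecreasing, and 1-Lipschitz. Since $\ln(e+\theta x)/\theta\ge\ln(e+x)$, we have
$$3\sigma(x)\le u^*(x)\le y^*x\qquad\text{for }x\ge x_0/2 .$$
For large $x_0$, each phase therefore starts at distance at least 1 from its stopping set. It either contains an arrival or lasts at least a fixed positive time, so reassignments do not accumulate. We record three further properties.

**(P1)** Just before a loan, the lender's backlog is $\sigma(X)+O(1)$. Indeed, either $X\le2x_0+1$, or the lender's backlog has just crossed $\sigma(X)$. Just after a loan, $U=u^*(X)+O(1)$. More precisely, either $X\le x_0+\tau$, or $|U-u^*(X)|\le1+2c_0$.

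**(P2)** In a home phase, all channels are busy unless $X<2x_0$. In a loan phase, all channels are busy unless the lender's backlog is at most $Wc_0$. This is because the other backlog is at least $\min\{u^*(X),(1-y^*)X-1\}>Wc_0$.

**(P3)** In a loan phase, the lender's load exceeds its number of channels by $1+\delta$ or by $1-\delta-\varepsilon$, hence by at least $a_0/2$.

## V. Delay Analysis

### A. Work Decomposition

Consider an arbitrary policy. Let $n_u$ and $n_d$ be the numbers of channels transmitting in the two directions, and put $I=W-n_u-n_d$ and $X=1+V$. For a continuously differentiable function $H(u,d)$, we define its drift by
$$\mathcal AH=(a-n_u)H_u+(b-n_d)H_d+JH,$$
where
$$JH=\lambda_u\mathbb E[H(u+L,d)-H-LH_u]+\lambda_d\mathbb E[H(u,d+L)-H-LH_d].$$
Compensating the Poisson arrivals shows that the expected change of $H$ over $[0,T]$ is $\mathbb E\int_0^T\mathcal AH\,dt$. Integrability is automatic for the functions below, since they grow polynomially and $V(t)$ is at most the arrived work. For smooth $H$, Taylor's formula gives
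$$JH=\tfrac\beta2\,(aH_{uu}+bH_{dd})+O(\text{third derivatives of }H\text{ within distance }1). \tag{3}$$

Suppose that $\bar V<\infty$. We write $\langle Y\rangle$ for the limit of $T^{-1}\int_0^T\mathbb EY(t)\,dt$ along a sequence of horizons that attains $\bar V$. We thin the sequence so that the countably many averages used below all converge.

**Lemma 3.** *If $\bar V<\infty$, then $\mathbb EV(T)=O(\sqrt T)$ for fixed loads and policy, and $\langle I\rangle=\varepsilon$. Furthermore,*
$$\varepsilon(\bar V-V_0)\ge\sup_{R\in\mathbb N}\langle \min(V,R)\,I\rangle, \tag{4}$$
*and every nonincreasing function $\chi\ge0$ on $(0,\infty)$ satisfies*
$$\langle\chi(X)\rangle\le C\varepsilon\int_0^{1/\varepsilon}\chi(x)\,dx. \tag{5}$$

*Proof.* The function $\mathbb EV(t)$ is $W$-Lipschitz and vanishes at 0. Hence $\int_0^T\mathbb EV\,dt\ge(\mathbb EV(T))^2/(2W)$, which gives the first claim. Consequently, every test function of at most linear growth has average drift zero. Taking $H=v=u+d$ gives $\langle I\rangle=\varepsilon$.

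Next take $H=\int_0^v\min(s,R+1)\,ds$. Then $JH\ge0$, and $JH=(a+b)\beta/2$ for $v\le R$. Thus
$$\varepsilon\langle\min(V,R+1)\rangle\ge\langle\min(V,R+1)\,I\rangle+\tfrac12(a+b)\beta\,\langle\mathbf 1\{V\le R\}\rangle .$$
Letting $R\to\infty$ and using $\langle\mathbf 1\{V>R\}\rangle\le\bar V/R$ yields (4). The same inequality gives $\langle\mathbf 1\{X\le R\}\rangle\le C\varepsilon R$. Now (5) follows by averaging
$$\chi(X)\le\chi(1/\varepsilon)+\sum_{j\ge0:\ 2^j\le1/\varepsilon}\chi(2^j)\,\mathbf 1\{X\le2^{j+1}\}.\qquad\blacksquare$$

### B. Test Functions

For a state $(u,d)$ we write
$$x=1+u+d,\qquad y=\frac ux,\qquad \psi=\frac1{1+\eta x}.$$
The weight $\psi$ separates small backlogs, where fluctuations dominate, from large backlogs, where the drift dominates.

All errors will be measured by
$$r(x)=(1+x)^{-3/2}+\eta\,\varphi(\eta x),\qquad \varphi(z)=\frac{\ln(e+z)}{1+z}.$$
The function $\varphi$ decreases and $z\varphi(z)$ increases. Hence $r$ decreases, $r(2x)\ge r(x)/3$, and
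$$\frac{\ln(ex)}{x^2}+\eta\psi+\frac{\eta\ln(ex)}x+\theta\varphi(\theta x)\le Cr(x)\qquad(x\ge1). \tag{6}$$

Let $G=2\kappa g-1$. Then $|G|\le1$ on $[0,1]$, with $G(0)=G(1)=-1$ and $G(y^*)=1$. We define
$$f(x)=2\kappa\ln\frac{2x}{1+\eta x},\qquad F=\int_1^xf(s)\,ds,\qquad K=\psi\,x\,G(y),\qquad N=(1-\psi)(u-d).$$
We have $f'=2\kappa\psi/x$ and $0\le f\le2\kappa\ln\min(2x,2/\eta)$.

Apply (5) to $r$ and to $2\kappa\ln(2/\eta)-f=2\kappa\ln(1+1/(\eta x))$. Since $\eta\ge\varepsilon$, every policy with $\bar V<\infty$ satisfies
$$\langle r(X)\rangle\le C\varepsilon\mathcal E,\qquad \langle f(X)\rangle\ge2\kappa\ln(1/\eta)-C. \tag{7}$$

**Lemma 4.** *The derivatives of $K$ and $N$ of order $j\le3$ are $O(x^{1-j})$. In every state,*
$$0\le\mathcal AF-(I-\varepsilon)f\le C/x,\qquad \mathcal AN=2(1-\psi)(a-n_u)+O(r+\varepsilon+I). \tag{8}$$
*If $(n_u,n_d)=(m,W-m)$, then*
$$\mathcal AK=O(\eta\psi+1/x),\qquad \mathcal A(F+K)=-\varepsilon f+O(r). \tag{9}$$

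*Proof.* We have $\psi^{(j)}=O(\psi x^{-j})$ and $|\psi'|+x|\psi''|=O(\eta\psi)$. The function $h=xG(y)$ is homogeneous of degree one in $(u,d+1)$. This gives the derivative bounds, as well as $\nabla K=O(\psi)$.

The first part of (8) follows from $0\le f'\le2\kappa/x$. The second follows from $b-n_d=I-\varepsilon-(a-n_u)$ and $JN=O(\eta\psi)$.

For (9), direct differentiation gives $h_{uu}=(1-y)^2G''/x$ and $h_{dd}=y^2G''/x$. Since $p(1-y)^2+qy^2=(y-p)^2+pq$, equation (1) yields
$$p\,h_{uu}+q\,h_{dd}=-2\kappa/x. \tag{10}$$
In other words, $2\kappa x\ln x+h$ is harmonic for the limiting covariance of the two arrival streams.

Now $a=Wp+O(\eta)$ and $b=Wq+O(\eta)$. By (3) and (10),
$$JK=-\frac{\beta W\kappa\psi}{x}+O(\eta\psi+x^{-2}),\qquad JF=\frac{\beta W\kappa\psi}{x}+O(\eta\psi+x^{-2}).$$
The first-order terms of $\mathcal AF$ and $\mathcal AK$ are $-\varepsilon f$ and $\delta K_u-(\delta+\varepsilon)K_d=O(\eta\psi)$, respectively. Together with (6), this proves (9). $\blacksquare$

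### C. Lower Bound for All Policies

**Proposition 5.** *Every policy satisfies*
$$\bar V-V_0\ge\frac{2\tau\theta(1-\theta)}{\varepsilon}+2\tau\kappa\ln\frac1\eta-C\mathcal E .$$

*Proof.* We may assume $\bar V<\infty$. Give each channel a position, equal to 1 when it is set for upstream and 0 when it is set for downstream, and varying linearly during a switchover. Let $Z(t)$ be the sum of the positions. Then
$$|\dot Z|\le I/\tau,\qquad\text{and}\qquad I=0\ \Longrightarrow\ (n_u,n_d)=(Z,W-Z). \tag{11}$$

*Step 1: The test function.* We use three continuous, piecewise linear, 1-Lipschitz functions of $z$:

- $\Lambda(z)=\max(0,1-|z-m|)$;
- $\zeta(z)$ equals $\theta-1$ for $z\le m$ and $\theta$ for $z\ge m+1$;
- $S(z)$ equals $-1$ for $z\le m-1$ and $1$ for $z\ge m+1$.

The last two are linear in between. For integers $k$,
$$\zeta(k)(a-k)\le-\theta(1-\theta)+\varepsilon,\qquad S(k)(a-k)\le-a_0\ \text{ if }k\ne m. \tag{12}$$

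Let $A=2\kappa\tau$. For an integer $R\ge A\ln(2/\eta)$, put
$$\nu(x)=\frac{x}{x+A\ln x}\cdot\frac R{R+x}.$$
Then $0<\nu\le1$, $x|\nu'|\le C$, and
$$1-\nu+x|\nu'|+x^2|\nu''|\le C\left(\frac{\ln(ex)}x+\frac xR\right). \tag{13}$$
We also have $x\nu\le\min(x-A\ln x+C,\,R)$. The bounds on $f$ therefore give
$$x\nu+\tau f\le\min(v,2R)+C. \tag{14}$$

With a constant $B$ to be chosen, define
$$H(u,d,z)=F+\nu\,[\Lambda(z)K+\zeta(z)N]+B\,S(z)\,y .$$
Since $|K|+|N|\le x$, the Lipschitz constant of $H$ in $z$ is at most $x\nu+B$. By (11), the motion of $Z$ contributes at most $(x\nu+B)I/\tau$ to the drift of $H(U,D,Z)$.

*Step 2: The drift at fixed $z$.* We claim that
$$\mathcal AH\le(f+C)I-\varepsilon f-2\theta(1-\theta)+C(r+\varepsilon+x/R). \tag{15}$$
For $I\ge1$ this follows from (8), because $\mathcal A(H-F)=O(1)$.

Let $I=0$, so that $Z=n_u=k$ is an integer. For $Q\in\{K,N\}$, the product rule, Lemma 4, and (13) give
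$$\mathcal A(\nu Q)=\nu\mathcal AQ-\varepsilon\nu'Q+O\!\left(\frac{\ln(ex)}{x^2}+\frac1R\right)=\nu\mathcal AQ+O(r+\varepsilon+1/R).$$
By (6) and (13), $\theta\psi+\theta(1-\nu)=O(r+x/R)$. Hence (8) and (12) imply
$$\nu\,\zeta(k)\,\mathcal AN\le-2\theta(1-\theta)+C(r+\varepsilon+x/R).$$

If $k=m$, then $\Lambda(k)=1$ and $S(k)=0$. By (9), (6), and (13), the remaining terms are
$$\mathcal AF+\nu\mathcal AK=\mathcal A(F+K)-(1-\nu)\mathcal AK=-\varepsilon f+O(r+x/R).$$

If $k\ne m$, then $\Lambda(k)=0$. We have $\mathcal Ay=(a-k)/x+O(\varepsilon+x^{-2})$. By (8) and (12), the remaining terms satisfy
$$\mathcal AF+BS(k)\mathcal Ay\le-\varepsilon f+\frac{C-Ba_0}{x}+CB(\varepsilon+x^{-2}),$$
with $C$ independent of $B$. Choosing $B=C/a_0$ proves (15).

*Step 3: Averaging.* The function $H$ has linear growth, so its total average drift is zero. We add the contribution of $Z$ to (15) and use (14), (7), and $\langle I\rangle=\varepsilon$. This gives
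$$\langle\min(V,2R)\,I\rangle\ge2\tau\theta(1-\theta)+2\tau\kappa\varepsilon\ln\frac1\eta-C\varepsilon\mathcal E-\frac{C(1+\bar V)}R .$$
Let $R\to\infty$ and apply (4). $\blacksquare$

### D. Upper Bound for the Lending Policy

We return to the booked backlogs of Section IV. Now $n_u$ and $n_d$ count the busy channels assigned to each direction, and $I=W-n_u-n_d$. The drift formula and Lemma 4 apply between reassignments.

Consider a direction with backlog $Y$, load $a'$, and $n$ busy channels. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$ we obtain
$$\mathcal Ae^{-sY}\le-s\,(a'-n-sW/2)\,e^{-sY}\qquad(s\ge0). \tag{16}$$

We define
$$\ell(x)=\psi x^2,\qquad w(x)=(r(x)+\varepsilon)\,\ell(x).$$
Here $\ell$ is the time scale of a home phase, and $w$ is the error that we can afford per phase. By (6) and $\eta x\psi\le1$,
$$c\ln(ex)\le w(x)\le Cx .$$

Let $\xi_j$ be the value of $X$ at the start of the $j$th home phase. We put
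$$\Sigma_T=\mathbb E\sum_jw(\xi_j),\qquad \Omega_T=\mathbb E\int_0^T(r(X)+\varepsilon)\,dt+\mathbb EX(T),$$
where the sum is over home phases starting in $[0,T]$. Since $w\ge c$, the expected number of reassignments in $[0,T]$ is at most $C\Sigma_T$.

**Lemma 6 (Frequency of loans).** $\Sigma_T\le C\Omega_T$.

*Proof.* Consider a home phase starting with $X=\xi$. Call it *good* if it lasts at least $c\ell(\xi)$ and $X\in[\xi/2,2\xi]$ during that time. We show that, given the past, the phase is good with probability at least $c$.

If $\xi\le x_0+\tau$, it suffices that no packet arrives for a time $1/(2W)$. Otherwise, (P1) shows that $|U-u^*(\xi)|\le1+2c_0$ at the start. Put
$$c_1=\tfrac18\min(y^*,1-y^*),\qquad t_1=\frac{c_1^2\,\ell(\xi)}{4W}.$$
Let $M_u(t)$ and $M_d(t)$ be the centered work arriving within time $t$ from the start. As long as the phase continues with all channels busy, the increments of $U$ and $D$ are
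$$\delta t+M_u(t)\qquad\text{and}\qquad-(\delta+\varepsilon)t+M_d(t).$$

We have $\eta t_1\le c_1\xi$. By Kolmogorov's inequality, $|M_u|,|M_d|\le c_1\xi$ on $[0,t_1]$ with probability at least $3/4$. On this event both increments are at most $2c_1\xi$ in absolute value. Thus $X\in[\xi/2,2\xi]$ and, as $x_0$ is large, $D>\sigma(2\xi)$. If $u^*(\xi)=y^*\xi$, then also $U>\sigma(2\xi)$.

If $u^*(\xi)<y^*\xi$, then $\delta=\theta>0$. The computation in (16) shows that $\exp(-\gamma\theta(\theta t+M_u(t)))$ is a supermartingale. The increment of $U$ therefore reaches $-u^*(\xi)/2$ with probability at most $(e+\theta\xi)^{-3/2}<1/4$. Outside that event,
$$U\ge\tfrac32\sigma(\xi)-1-2c_0>\sigma(2\xi).$$

Since $\sigma(2\xi)>Wc_0$, with probability at least $1/2$ all channels stay busy and the phase continues until $t_1$. This proves the claim.

It follows that good phases account for at least $c\Sigma_T$. For a good phase, $w(\xi)$ is at most $C$ times the integral of $r(X)+\varepsilon$ over its first $c\ell(\xi)$ time units. These intervals are disjoint. At most one of them extends beyond $T$, and for that one $w(\xi)\le CX(T)$. $\blacksquare$

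**Lemma 7 (Idle channels).** $\mathbb E\int_0^TXI\,dt\le C\Omega_T$.

*Proof.* In home phases, $XI\le Cr(X)$ by (P2). In a loan phase, let $Y$ be the lender's backlog. By (P3), (16), and $X\ge x_0$,
$$\mathcal A(Xe^{-\gamma Y})\le e^{-\gamma Y}\left(W-\tfrac14\gamma a_0X\right)\le-cXe^{-\gamma Y}.$$
By (P1), $Xe^{-\gamma Y}=O(1)$ when the loan starts. Given the past, the expected integral of $Xe^{-\gamma Y}$ over the loan is therefore $O(1)$. By (P2), $XI\le CXe^{-\gamma Y}$ during the loan. Summing over loans and applying Lemma 6 completes the proof. $\blacksquare$

**Lemma 8 (Switchovers).** *Let $\Pi_T$ be the expected sum of $X$ over all reassignments in $[0,T]$, with $X$ evaluated on the home phase side of each reassignment. Then*
$$\Pi_T\le T\left[2\theta(1-\theta)+2\kappa\varepsilon\ln\frac2\eta\right]+C\Omega_T+C'\,\mathbb EX(T).$$

*Proof.* With a constant $B$ to be chosen, put
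$$P=\theta x^2e^{-\gamma\theta u},\qquad \Delta=K-N-2P-2\varepsilon\ell-B\ln(ex).$$
Let $H=F+\theta N$ in loan phases and $H=F+\theta N+\Delta$ in home phases. The bounded displacement at a reassignment changes $F+\theta N$ by $O(\ln(ex))$. We will use the identities
$$x+K-N=\psi x\,(1+G(y))+(1-\psi)(2d+1), \tag{17}$$
$$x-K+N=\psi x\,(1-G(y))+(1-\psi)(2u+1). \tag{18}$$

*Step 1: At the start of a loan, $H$ increases by at least $x$.* By (P1), either $y$ or $1-y$ is $O(\ln(ex)/x)$. Since $G(0)=G(1)=-1$, the first term of (17) is $O(\ln(ex))$. If the lender is the downstream direction, so is the second term.

If the lender is the upstream direction, then $u\le\sigma(x)$. Hence
$$e^{-\gamma\theta u}\ge x^{-\theta}\ge(1+\theta x)^{-1}\ge\psi,$$
and the second term of (17) is at most $2(1-\psi)x=2\eta\ell\le2\varepsilon\ell+2P$.

In both cases, $H$ increases by at least $x+(B-C)\ln(ex)$, with $C$ independent of $B$. We fix $B\ge C$.

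*Step 2: At the end of a loan, $H$ increases by at least $x-Cw(x)$.* Here $u=u^*(x)+O(1)$. Since $\varepsilon\ell+\ln(ex)=O(w)$, it suffices to bound $P$ and the two terms of (18) by $Cw$.

If $u^*(x)=y^*x$, the first term of (18) is $O(1)$, because $G(y^*)=1$. Otherwise $\theta x\ge1$, and $\psi x=\ell/x\le2\eta\psi\ell\le2w$.

For the second term, we use $u^*/x\le\min\{1,C\varphi(\theta x)\}$ and (6) to obtain
$$(1-\psi)u^*=\eta\ell\,u^*/x\le\ell\,(\varepsilon+C\theta\varphi(\theta x))\le Cw .$$

Finally, both branches of $u^*$ give $e^{-\gamma\theta u}\le C(1+\theta x)^{-2}$. Thus
$$\frac P\ell=\theta(1+\theta x+\varepsilon x)e^{-\gamma\theta u}\le C\left(\frac\theta{1+\theta x}+\varepsilon\right)\le C(r+\varepsilon).$$

*Step 3: Between reassignments,*
$$\mathcal AH\ge-\varepsilon f-2\theta(1-\theta)-C(r+\varepsilon+I). \tag{19}$$
In a loan phase this follows from (8), since $n_u\le m+1$ gives $\theta(a-n_u)\ge-\theta(1-\theta)$. In a home phase with $I>0$, we have $x<2x_0$ and hence $\mathcal AH=O(1)$.

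In a home phase with $I=0$, equations (8) and (9) and $\delta\le\theta$ give (19) for the function $F+K-(1-\theta)N$. It remains to bound the drifts of the three subtracted terms from above. Concavity gives $\mathcal A\ln(ex)\le0$. Since $\ell'\ge0$ and $\ell''\le2$, we have $\mathcal A\ell\le W$.

For $P$, an upstream arrival increases $x^2$ and decreases $e^{-\gamma\theta u}$, so the cross term in the product rule is nonpositive. Using $\mathcal Ax^2\le W$, (16), and (6), we get
$$\mathcal AP\le\theta e^{-\gamma\theta u}\left(W-\tfrac12\gamma\theta^2x^2\right)\le W\theta\,\mathbf 1\{\theta x\le C\}\le Cr .$$
This proves (19).

*Step 4: Summation.* We have $H\le C'X$, and the initial value of $H$ is $O(1)$. Adding the jumps from Steps 1 and 2 to the integrated drift (19), and using $f\le2\kappa\ln(2/\eta)$, gives
$$\Pi_T\le T\left[2\theta(1-\theta)+2\kappa\varepsilon\ln\frac2\eta\right]+C\,\mathbb E\int_0^T(r+\varepsilon+I)\,dt+C\Sigma_T+C'\,\mathbb EX(T).$$
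Lemmas 6 and 7 complete the proof. $\blacksquare$

### E. Overall Backlog

*Proof of Theorem 1.* Under the lending policy, $V^2/2$ has drift $V(I-\varepsilon)+(a+b)\beta/2$. At a reassignment it increases by at most $\tau X+C$. Since it is nonnegative and starts at zero,
$$\varepsilon\,\mathbb E\int_0^TV\,dt\le\tfrac12(a+b)\beta\,T+\mathbb E\int_0^TXI\,dt+\tau\Pi_T+C\Sigma_T .$$
Lemmas 6–8 yield
$$\frac1T\,\mathbb E\int_0^TV\,dt\le V_0+\frac{2\tau\theta(1-\theta)}\varepsilon+2\tau\kappa\ln\frac2\eta+\frac C{\varepsilon T}\,\mathbb E\int_0^T(r(X)+\varepsilon)\,dt+\frac{C'\,\mathbb EX(T)}T. \tag{20}$$

The function $r$ is bounded and $\mathbb EX(T)\le C+WT$. Hence (20) shows first that the true mean backlog is finite.

Lemma 3 now applies to the true backlog, so the last term of (20) tends to zero. Since $r$ decreases and the booked backlog is at least the true one, (7) bounds the limit of the integral term by $C\mathcal E$. Together with Proposition 5, we obtain
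$$V^*=V_0+\frac{2\tau\theta(1-\theta)}\varepsilon+2\tau\kappa\ln\frac1\eta+O(\mathcal E).$$

Finally, $\ln(1/\eta)=\ln(1/\varepsilon)+O(\mathcal E)$ and $\theta(1-\theta)=\{a\}(1-\{a\})+O(\varepsilon)$. Since $a_0\theta\le\theta(1-\theta)$, the quantity $\mathcal E$ is at most a constant times the squared logarithm in (2). This proves (2). $\blacksquare$

Corollary 2 follows by substituting $a=(W-\varepsilon)/2$. For even $W$ we have $\{a\}(1-\{a\})\le\varepsilon/2$ and $p=1/2$. For odd $W$ we have $\{a\}(1-\{a\})=(1-\varepsilon^2)/4$.

## VI. Numerical Results

Table I evaluates the constant of the logarithmic term and the target fraction $y^*$. The target stays close to an even division of the backlog even for strongly asymmetric loads.

**Table I. Logarithmic constant and target fraction.**

| $p=m/W$ | 1/8 | 1/4 | 3/8 | 1/2 |
|---|---|---|---|---|
| $\kappa(p)$ | 1.69 | 2.05 | 2.22 | 2.28 |
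| $y^*$ | 0.40 | 0.44 | 0.47 | 0.50 |

Next, consider equal loads at utilization $\rho=(a+b)/W$. By Corollary 2, the minimum mean delay per bit satisfies
$$\lim_{\rho\to1}\,(1-\rho)\,\frac{V^*}{a+b}=\frac\beta{2W}+\frac\tau{2W^2}\,\mathbf 1\{W\text{ odd}\}. \tag{21}$$
Table II uses the physical parameters of [1]: channels of 1 Gb/s, a reach of 20 km, and packet sizes uniform between 64 and 1518 bytes. These give $\tau=100\,\mu$s and $\beta\approx8.11\,\mu$s.

**Table II. The limit (21) in microseconds.**

| $W$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Limit | 2.03 | 6.91 | 1.01 | 2.81 | 0.68 | 1.60 | 0.51 | 1.07 |

At the same utilization sufficiently close to one, three channels thus have more than three times the minimum delay of two channels. These values are limits. We have not evaluated the constant $C$ in (2), and we make no claim about accuracy at moderate loads.

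## VII. Conclusions

We have determined the heavy-traffic cost of switchovers for two independent Poisson streams sharing $W$ half-duplex channels, with both loads bounded away from zero. The cost consists of a term of order $1/\varepsilon$, governed by the fractional part of the upstream load, and a logarithmic term, governed by a harmonic function of the two backlogs. When the loads fit whole numbers of channels up to $O(\varepsilon)$, only the logarithmic term is unbounded. Lending one channel at a time is then optimal up to an additive constant. Whether the same performance is attainable with delayed reports and one transceiver per ONU remains open.

## Appendix: Closed Form of $\kappa$ and $y^*$

Put $t=(y-p)/\sqrt{pq}$ and $\Gamma(t)=t\arctan t-\frac12\ln(1+t^2)$. Since $\Gamma''=1/(1+t^2)$, the solution of (1) is the chord of $\Gamma$ over $[-\sqrt{p/q},\sqrt{q/p}]$ minus $\Gamma$. Evaluating $\Gamma$ at the endpoints shows that the chord has slope
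$$\alpha=\frac{\pi q}2-\arcsin\sqrt p+\frac{\sqrt{pq}}2\ln\frac pq$$
and takes the value $\frac\pi2\sqrt{pq}+\frac12(p\ln p+q\ln q)$ at $t=0$. The maximum of $g$ occurs where $\Gamma'(t)=\arctan t=\alpha$. Hence
$$y^*=p+\sqrt{pq}\,\tan\alpha,\qquad \frac1{\kappa(p)}=\frac\pi2\sqrt{pq}+\frac{p\ln p+q\ln q}2-\ln\cos\alpha .$$
For $p=1/2$ we obtain $\alpha=0$, $y^*=1/2$, and $1/\kappa=\pi/4-\frac12\ln2$. The symmetry $\kappa(p)=\kappa(1-p)$ follows from the substitution $y\mapsto1-y$ in (1).

## References

[1] F. Aurzada, M. Scheutzow, M. Reisslein, N. Ghazisaidi, and M. Maier, "Capacity and delay analysis of next-generation passive optical networks (NG-PONs)," *IEEE Trans. Commun.*, vol. 59, no. 5, pp. 1378–1388, 2011. Extended version: arXiv:1311.0909.

[2] M. Hofri and K. W. Ross, "On the optimal control of two queues with server setup times and its analysis," *SIAM J. Comput.*, vol. 16, no. 2, pp. 399–420, 1987.

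[3] Z. Liu, P. Nain, and D. Towsley, "On optimal polling policies," *Queueing Systems*, vol. 11, pp. 59–83, 1992.

[4] O. J. Boxma and W. P. Groenendijk, "Pseudo-conservation laws in cyclic-service systems," *J. Appl. Probab.*, vol. 24, no. 4, pp. 949–964, 1987.

[5] E. G. Coffman, A. A. Puhalskii, and M. I. Reiman, "Polling systems in heavy traffic: A Bessel process limit," *Math. Oper. Res.*, vol. 23, no. 2, pp. 257–304, 1998.

[6] M. I. Reiman and L. M. Wein, "Dynamic scheduling of a two-class queue with setups," *Oper. Res.*, vol. 46, no. 4, pp. 532–547, 1998.

[7] Y. Hu, J. Dong, and O. Perry, "Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times," arXiv:2005.08840, 2020.

[8] S. C. Borst and R. D. van der Mei, "Waiting-time approximations for multiple-server polling systems," *Performance Evaluation*, vol. 31, pp. 163–182, 1998.

[9] N. Antunes, C. Fricker, and J. Roberts, "Stability of multi-server polling system with server limits," *Queueing Systems*, vol. 68, pp. 229–235, 2011.

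[10] Z. Scully, I. Grosof, and M. Harchol-Balter, "The Gittins policy is nearly optimal in the M/G/k under extremely general conditions," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 3, 2020.

[11] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, pp. 311–359, 2012.

[12] S. L. Bell and R. J. Williams, "Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy," *Ann. Appl. Probab.*, vol. 11, no. 3, pp. 608–649, 2001.

[13] J. M. Harrison, T. M. Sellke, and A. J. Taylor, "Impulse control of Brownian motion," *Math. Oper. Res.*, vol. 8, no. 3, pp. 454–466, 1983.

[14] S. R. S. Varadhan and R. J. Williams, "Brownian motion in a wedge with oblique reflection," *Comm. Pure Appl. Math.*, vol. 38, no. 4, pp. 405–443, 1985.
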